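# Gradient Ascent from the Origin on a Fractional Formulation Recovers Independent Sets of Size $C\sqrt n$ Planted in Dense Random Graphs

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove a recovery guarantee for local optimization of a polynomial fractional formulation of the independence number. Let an independent set of size $k$ be planted in the random graph $G(n,p)$, where $p$ is fixed and $C\sqrt n\le k\le n/C$ for a large constant $C=C(p)$. With high probability, projected gradient ascent started at the origin reaches the incidence vector of the planted set exactly. This holds for the gradient flow and for every constant step size at most $n^{-8}$. In contrast, for $k=o(n/\log n)$, strictly improving binary local search guided by the same objective and started at the same point stops, with high probability, at a set of size $O(\log n)$.

**Key words:** Global optimization, Gradient ascent, Maximum independent set, Planted clique, Polynomial fractional programming

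## 1. Introduction

The independence number of a graph is the optimal value of many continuous nonconvex programs. Examples include the quadratic program of Motzkin and Straus (1965), the polynomial programs of Harant et al. (1999) and Abello et al. (2001), and the fractional program of Balasundaram and Butenko (2005). In practice these programs are given to a local solver (Bomze, 1997; Sun et al., 2026). The accompanying theory mostly describes their local maxima (Gibbons et al., 1997; Hungerford and Rinaldi, 2019). For the fractional program, Balasundaram and Butenko (2006) showed that every maximal independent set is a local maximum in both the continuous and the binary neighborhood. Such results do not say which local maximum a solver reaches, or whether anything is gained by moving through the interior of the cube.

A standard test for these questions is to find an independent set, or equivalently a clique, of size $k$ planted in a random graph on $n$ vertices (Jerrum, 1992). Sorting by degree succeeds for $k\ge C\sqrt{n\log n}$ (Kučera, 1995). The order $\sqrt n$ is attained by spectral methods (Alon et al., 1998), convex relaxations (Feige and Krauthgamer, 2000; Ames and Vavasis, 2011), vertex removal (Feige and Ron, 2010) and message passing (Deshpande and Montanari, 2015). No polynomial time algorithm is known for $k=o(\sqrt n)$.

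General purpose local optimization has been less successful. Chen et al. (2023) showed that the Metropolis process started at the empty set fails, over a wide range of temperatures, even for $k=n^{1-\epsilon}$. The closest work to ours is by Gheissari et al. (2023). They proved that discrete steepest descent on a penalized objective over all vertex subsets succeeds for $k\ge C\sqrt n$ when started at the whole vertex set. They also proved that it fails when started at the empty set.

We show that the empty set is a successful starting point for a continuous method. Projected gradient ascent on the fractional program, started at the origin, terminates at the planted set for $C\sqrt n\le k\le n/C$. It is told neither $k$ nor the edge density, and it uses no penalty parameter, rounding or cleanup. Strictly improving binary local search on the same function fails from the same point. To our knowledge, this is the first guarantee at order $\sqrt n$ for a local solver started at the empty set on an exact formulation of the independence number.

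The mechanism resembles a power iteration with nonnegativity constraints (compare Montanari and Richard, 2016), in which the denominators center the adjacency matrix automatically. The difficulty is that the trajectory depends on the random edges and could align with them. We control this with auxiliary trajectories that omit some vertices, an idea from the leave-one-out analysis of gradient methods (Chen et al., 2019; Ma et al., 2020). The direct stability estimates for our gradient field are too weak for that comparison. We therefore treat four scalar functions of the trajectory as external controls and take a union bound over their possible histories.

Section 2 fixes notation and Section 3 states the main theorem. Section 4 studies the gradient, and Section 5 gives first estimates along the trajectory. Section 6 contains the probabilistic argument, and Section 7 completes the proof. Section 8 treats the binary neighborhood.

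## 2. Definitions and Notations

Let $G$ be a simple graph on $V=\{1,\dots,n\}$, with adjacency matrix $A$, neighborhoods $N(i)$ and independence number $\alpha(G)$. For $S\subseteq V$, let $\mathbf 1_S$ be its incidence vector, and let $x_S$ be the vector $x$ with its entries outside $S$ set to zero. We write $\mathbf 1=\mathbf 1_V$ and $y_+=\max\{y,0\}$. The symbol $\|\cdot\|$ denotes the Euclidean norm of a vector and the spectral norm of a matrix.

Fix $p\in(0,1)$. Let $G_0$ contain each possible edge independently with probability $p$, and let $P$ be an independently chosen uniform $k$-subset of $V$. The *planted graph* $G$ is obtained by deleting the edges inside $P$. We put $H=V\setminus P$. An event holds *with high probability* if its probability tends to 1 as $n\to\infty$.

We use three classical facts.

- (Hoeffding, 1963.) If $X_j$ are independent with mean zero, each lying in an interval of length 1, then $\Pr(\sum_j y_jX_j>\zeta\|y\|)\le e^{-2\zeta^2}$ for $\zeta>0$.
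- (Füredi and Komlós, 1981.) With high probability, the adjacency matrix $A_0$ of $G_0$ satisfies $\|A_0-p\mathbf 1\mathbf 1^T\|\le(2\sqrt{p(1-p)}+o(1))\sqrt n$.
- (Skorokhod, 1961.) For continuous $\phi$ with $\phi(0)=0$, put $\Gamma\phi(t)=\phi(t)-\min_{t'\le t}\phi(t')$. This is the only nonnegative function $\phi+L$ for which $L$ is continuous and nondecreasing, $L(0)=0$, and $L$ increases only where $\phi+L=0$.

The definition of $\Gamma$ gives

$$|\Gamma\phi(t)-\Gamma\psi(t)|\le2\max_{t'\le t}|\phi(t')-\psi(t')|.\tag{1}$$

## 3. The Formulation and Its Ascent Paths

Balasundaram and Butenko (2005) proved that every graph satisfies

$$\alpha(G)=\max_{x\in[0,1]^n}f(x),\qquad f(x)=\sum_{i\in V}\frac{x_i}{1+\sum_{j\in N(i)}x_j}.\tag{2}$$

For a vector $g$, let $\Pi_x(g)$ be obtained by setting $g_i$ to zero whenever $x_i=0$ and $g_i<0$, or $x_i=1$ and $g_i>0$. An *ascent path* is a Lipschitz curve $x:[0,\infty)\to[0,1]^n$ such that $x(0)=0$ and, for almost every $\tau$,

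$$\frac{dx}{d\tau}=\Pi_x\bigl(\nabla f(x)+e(\tau)\bigr),\qquad\|e(\tau)\|\le n^{-4}.$$

The measurable error $e$ may depend arbitrarily on the graph. The case $e=0$ is the projected gradient flow.

**THEOREM 1.** *For every $p\in(0,1)$ there is a constant $C_0$ with the following property. If $C_0\sqrt n\le k\le n/C_0$, then with high probability every ascent path of the planted graph satisfies*

$$x(\tau)=\mathbf 1_P\qquad\text{for all }\tau\ge\sqrt n\log^3n.$$

**COROLLARY 1.** *Under the same assumptions, the following holds with high probability. For every $0<\eta\le n^{-8}$, the iteration*

$$x^0=0,\qquad x^{j+1}=\operatorname{proj}_{[0,1]^n}\bigl(x^j+\eta\nabla f(x^j)\bigr)$$

*satisfies $x^j=\mathbf 1_P$ for all $j\ge\eta^{-1}\sqrt n\log^3n$.*

*Proof.* On $[j\eta,(j+1)\eta]$, let $x(\tau)$ be the projection of $x^j+(\tau-j\eta)\nabla f(x^j)$ onto the cube. The first and second partial derivatives of $f$ on the cube are bounded in absolute value by $n$ and $2n$. Hence $e(\tau)=\nabla f(x^j)-\nabla f(x(\tau))$ has norm at most $2n^{7/2}\eta\le n^{-4}$, and $x(\tau)$ is an ascent path. □

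To prove Theorem 1, we condition on $P$ and put

$$\lambda=\frac{\sqrt n}{k},\qquad R=\frac nk,\qquad Q=\frac{16}{p}.$$

Thus $R=\lambda\sqrt n=\lambda^2k\le\sqrt n$ and $\lambda\ge n^{-1/2}$. The letters $C$ and $c$ denote positive constants that depend only on $p$ and may change between occurrences. We choose $C_0$ last, so $\lambda$ and $1/R$ may be assumed smaller than any such constant. We also take $n$ sufficiently large.

Define the centered matrix

$$B=A-p(\mathbf 1\mathbf 1^T-\mathbf 1_P\mathbf 1_P^T).$$

It equals $A_0-p\mathbf 1\mathbf 1^T$ with the $P\times P$ block set to zero. By the first two facts of Section 2, with high probability

$$\|B\|\le3\sqrt n,\qquad\|B\mathbf 1\|_\infty\le\sqrt n\log n,\qquad|N(i)\cap P|\ge pk/2\quad(i\in H).\tag{3}$$

All deterministic estimates below assume (3).

## 4. The Gradient

For $x\in[0,1]^n$, write

$$s=\sum_{i\in P}x_i,\qquad h=\sum_{i\in H}x_i,\qquad m=s+h,\qquad\xi=\|x\|,\qquad\rho=\frac{\sqrt n\,\xi^2}{m},$$

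with $\rho=0$ at the origin. Let $w_i=x_i/(1+(Ax)_i)^2$ and $W=\sum_iw_i$. Differentiation gives

$$\frac{\partial f}{\partial x_i}=\frac1{1+(Ax)_i}-(Aw)_i,\qquad x^T\nabla f(x)=W.\tag{4}$$

We first identify a region from which convergence is immediate.

**LEMMA 1.** *Suppose that at some time an ascent path satisfies, for a number $\mu\le n$,*

$$1+h\le\mu/2\qquad\text{and}\qquad\sum_{v\in N(i)\cap P}x_v\ge\mu\quad\text{for all }i\in H.$$

*Then it reaches $\mathbf 1_P$ within further time $\mu$ and stays there.*

*Proof.* Since $P$ is independent, (4) gives, for $v\in P$ and $i\in H$,

$$\frac{\partial f}{\partial x_v}\ge\frac1{1+h}-\frac h{\mu^2}\ge\frac3{2\mu},\qquad\frac{\partial f}{\partial x_i}\le\frac1\mu-\frac\mu{(1+h)^2}\le-\frac3\mu.$$

These signs persist near the region and are unaffected by the error $e$. So coordinates in $P$ cannot decrease and coordinates in $H$ cannot increase, and the path stays in the region. Each coordinate moves at speed at least $1/\mu$ until it reaches its bound. □

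Next we separate the mean part of the gradient from its random part. Put

$$b=Bx,\qquad Y=1+pm,\qquad Z=1+ph,\qquad D_i=\begin{cases}Y,&i\in H,\\Z,&i\in P.\end{cases}$$

Then $1+(Ax)_i=D_i+b_i$, and (4) becomes

$$F:=\frac{Y^2}{k}\nabla f=\theta\mathbf 1+\gamma\mathbf 1_P+r,$$

where

$$\theta=\frac{Y-pY^2W}{k},\qquad\gamma=\frac{Y^2}{k}\Bigl(\frac1Z-\frac1Y+p\sum_{v\in P}w_v\Bigr),$$

$$r_i=\frac{Y^2}{k}\Bigl(\frac1{D_i+b_i}-\frac1{D_i}-(Bw)_i\Bigr).$$

Call $x$ *regular* if

$$\|b\|_\infty\le Z/2,\qquad\|x\|_\infty\le\min\{Y/\sqrt n,\,1/2\},\qquad s\le Qh.\tag{5}$$

At such a point $Z\le Y\le(1+Q)Z$.

**LEMMA 2.** *At a nonzero regular point, $\sigma=Y^2W/m$ satisfies $4/9\le\sigma\le C$, and*

$$ps\le k\gamma\le Cs,\qquad\|r\|\le C\lambda\xi,\qquad x^TF=\sigma m/k,\tag{6}$$

$$k\theta=\sigma-\frac{k\gamma s}{m}-\frac{k\,x^Tr}{m},\qquad\frac{k|x^Tr|}{m}\le C\rho,\tag{7}$$

$$k\theta\le2Y(1-pf(x)).\tag{8}$$

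*Moreover, there are constants $\kappa,c_0\in(0,1)$ such that $\rho\le\kappa(1+s)$ implies*

$$c_0(1+s)\le k(\theta+\gamma)\le C(1+s).\tag{9}$$

*Proof.* Every denominator $D_i+b_i$ lies between $Z/2$ and $3Y/2$. This gives the bounds on $\sigma$. It also gives those on $\gamma$, because $1/Z-1/Y=ps/(YZ)$. Further, $k\|r\|\le C\|b\|+C\|B\|\xi\le C\sqrt n\,\xi$. By (4),

$$\theta m+\gamma s+x^Tr=x^TF=\sigma m/k,$$

which completes (6) and gives (7).

The Cauchy–Schwarz inequality gives $f^2\le mW$. Since $Y\ge pm$, we obtain $k\theta\le Y(1-p^2f^2)\le2Y(1-pf)$.

Finally,

$$k(\theta+\gamma)=\sigma+\frac{k\gamma h}{m}-\frac{k\,x^Tr}{m}.$$

Since $h/m\ge1/(1+Q)$, this yields (9) for small enough $\kappa$. □

At the origin $k(\theta+\gamma)=1$, so (9) holds there too.

## 5. Growth Along an Ascent Path

Fix an ascent path and change time by $dt/d\tau=k/Y^2$. Primes denote derivatives in $t$, and inequalities for derivatives hold almost everywhere. Since $Y\le n$,

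$$x'=\Pi_x(F+\bar e),\qquad\|\bar e\|\le n^{-2}.$$

Define

$$U(t)=\int_0^tk(\theta+\gamma),\qquad J(t)=2\sqrt k\int_0^t\bigl(\|r_P\|+n^{-2}\bigr).$$

Here $U$ is the mass that the mean part of the gradient gives to $P$, and $J$ bounds the disturbance from the random part.

Let $T$ be the supremum of the times up to which all the following conditions hold:

- (i) $x$ is regular;
- (ii) $\rho\le\kappa(1+s)$;
- (iii) $J\le U/2$;
- (iv) $\int_0^tR/Y\le n^{0.05}$.

At the origin $F=\mathbf 1/k$, $r=0$ and $U'=1$. Hence the conditions hold on an initial interval, and $T>0$. Our aim is to show that they end because $s$ reaches $Qh$, at which point Lemma 1 applies.

Let $M\ge6$ be a constant depending only on $p$, to be fixed in Lemma 7. The constants $C,c$ do not depend on $M$, while $C_0$ may.

**LEMMA 3.** *Put $c_1=c_0/2$ and $T_0=(\log n)/c_1$. Then $T\le T_0$, and the following hold on $[0,T]$.*

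- (a) $\|x_P-(U/k)\mathbf 1_P\|\le J/\sqrt k$, *and* $U/2\le s\le\sqrt k\|x_P\|\le3U/2$.
- (b) $c_1(1+U)\le U'\le C(1+U)$.
- (c) $\xi$ *is nondecreasing, and* $\xi\le C\lambda t$.
- (d) $m\ge Rt/4$ *for* $t\le M$. *Consequently* $\xi\ge\lambda\min\{t,M\}/4$ *throughout.*
- (e) $k\theta\le C(1+t)$.

*Proof.* The upper bounds of the cube are inactive at regular points, so

$$x_i=\Gamma\Bigl(\int_0^\cdot(F_i+\bar e_i)\Bigr).\tag{10}$$

By (9), $U\ge0$, and thus $\Gamma(U/k)=U/k$. Applying (1) to the coordinates in $P$ gives the first part of (a). The second follows from (iii). Now (9) gives (b). In particular $e^{c_1t}\le1+U\le1+k\le n$, so $T\le T_0$.

By (6), $\frac12(\xi^2)'=\sigma m/k+x^T\bar e$. This lies between $0$ and $Cm/k\le C\lambda\xi$, which proves (c).

The inequality $m\ge Rt/4$ holds strictly for small positive $t$. Projection can only increase $m'$, so (6) and (7) give

$$m'\ge n\theta-\sqrt n(\|r\|+n^{-2})\ge R\Bigl(\frac49-C\frac{s^2}{m}-C\rho-C\xi-n^{-1}\Bigr).$$

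For $t\le M$, parts (a) and (b) give $s\le C_Mt$, where $C_M$ depends on $p$ and $M$. Whenever also $m\ge Rt/4$, we have $s^2/m\le4C_M^2M/R$ and $\rho+\xi\le C\lambda M$. Hence $m'\ge R/3$ at such times, provided $C_0$ is large. This proves (d), since $\xi\ge m/\sqrt n$.

For $t\le1$ we have $s\le C$, so (e) follows from (7) and (ii). Suppose $T\ge1$. At $t=1$, the Cauchy–Schwarz inequality and (3) give

$$\frac1f\le\frac{m+x^TAx}{m^2}\le p+\frac{1+3\rho}{m}\le p+\frac CR.$$

Also

$$\frac{df}{d\tau}=\Bigl\|\frac{dx}{d\tau}\Bigr\|^2-e^T\frac{dx}{d\tau}\ge-\frac{\|e\|^2}{4}.$$

The original time elapsed up to $T$ is at most $n^2T_0$, so $f$ decreases by less than $1/n$. Therefore $1-pf\le C/R$ on $[1,T]$. Since $Y\le1+\sqrt n\,\xi\le1+CRt$, inequality (8) gives (e). □

## 6. The Random Part of the Gradient

The estimate $\|r\|\le C\lambda\xi$ allows $r$ to concentrate on $P$, or even on one vertex. In this section we exclude such behavior. Set

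$$a=c_1/1000,\qquad\varepsilon=n^{-0.3},\qquad\delta=n^{-0.29},$$

so that $e^{aT_0}=n^{0.001}$.

For a continuous nonnegative function $g$, define

$$g^*(t)=\max_{t'\le t}e^{a(t-t')}g(t').$$

This operation is monotone and subadditive. It satisfies $g^{**}=g^*$ and $\int_0^tg^*\le g^*(t)/a$. For small $\lambda$, it follows that

$$g\le g_0+C\lambda\int_0^\cdot g^*\quad\Longrightarrow\quad g^*\le2g_0^*.\tag{11}$$

Indeed, the hypothesis gives $g^*\le g_0^*+(C\lambda/a)g^*$. If $g$ is nondecreasing, then $g^*\le e^{at}g$. Lemma 3(b) gives $U^*=U$.

The *control* of an ascent path is

$$\phi(t)=\Bigl(k\int_0^t\theta,\ \ U/\sqrt R,\ \ \log Y,\ \ \log Z\Bigr),$$

extended as a constant from $T$ to $T_0$. There are few controls up to small error.

**LEMMA 4.** *There is a deterministic family $\mathcal N$ of at most $\exp(n^{0.41})$ continuous maps $\psi:[0,T_0]\to\mathbb R^4$, each with $\psi(0)=0$ and $0\le\psi_3-\psi_4\le\log(1+Q)$, having the following property. Every control is within $4\varepsilon$ of some $\psi\in\mathcal N$, in all coordinates and at all times.*

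*Proof.* We first show that each coordinate of $\phi$ has total variation at most $n^{0.1}$.

For $t\le1$, (7) gives $|k\theta|\le C$. For $t\ge1$, we have $m\ge U/2\ge c$, and hence $Y\le Cm$. Both $s^2$ and $\sqrt n\,\xi^2$ are at most $k\xi^2\le CRt^2$. Thus

$$|k\theta|\le C+Ct^2R/Y,$$

and (iv) settles the first coordinate. The second coordinate is increasing and at most $C\log n$, because $U\le2\sqrt k\,\xi\le C\sqrt R\,t$.

Both $m'$ and $h'$ are at most

$$n\theta_++k\gamma+\sqrt n(\|r\|+n^{-2})\le CR(1+t).$$

Hence $(\log Y)'$ and $(\log Z)'$ are at most $C(1+t)R/Y$. These two functions are nonnegative and start at zero, so their total variation is at most twice their upward variation. Condition (iv) again applies.

The same bounds give $\|x'\|\le n$ and show that each coordinate of $\phi$ is $n^2$-Lipschitz.

Consider all maps that have these variation and Lipschitz bounds and satisfy the two constraints in the statement. For each coordinate, scan the multiples of $n^{-3}$ in increasing order. Record a time whenever the value differs by at least $\varepsilon$ from the value at the last recorded time, initially time 0. Store the new value rounded to a multiple of $\varepsilon$.

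There are at most $n^{0.4}$ records per coordinate and at most $n^4$ possibilities per record. The number of lists is therefore at most $(n^4+1)^{4n^{0.4}}\le\exp(n^{0.41})$. Two maps with the same lists differ by at most $3\varepsilon+2/n\le4\varepsilon$. Choose one map for each list that occurs. □

For nonempty $S\ne P$, put $\omega(S)=\sqrt{(|S|/n)\log(en/|S|)}$, and put $\omega(P)=\sqrt{k/n}$. In all cases $\omega(S)\le1$.

**LEMMA 5.** *With high probability, every ascent path satisfies, for all nonempty $S\subseteq V$ and all $t\le T$,*

$$\frac{\|b_S\|}{k}+\|r_S\|+n^{-2}\le C\lambda\bigl(\lambda\,\omega(S)\,t+\lambda\delta+\|x_S\|^*\bigr).\tag{12}$$

*Proof.* We extend $r$ to a Lipschitz field, use it to define paths that omit $S$, and compare these paths with $x$.

*The extended field.* Regard $Y$ and $Z$ as free parameters with $0<Z\le Y\le(1+Q)Z$, and define $D_i$ from them as before. For $z\ge0$, let $u_i$ be the point of $[-\frac12,\frac12]$ nearest to $(Bz)_i/D_i$. Put

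$$q_i(z)=\frac{Y^2\min\{z_i,Y/\sqrt n\}}{D_i^2(1+u_i)^2},\qquad\tilde r_i(z)=-\frac{Y^2u_i}{kD_i(1+u_i)}-\frac{(Bq(z))_i}{k}.$$

At a regular point $x$, with its own parameters, $\tilde r=r$. In general $q_i\le Cz_i$, and the first term of $\tilde r_i$ is at most $C|(Bz)_i|/k$ in absolute value.

If $z$ changes by a vector $d$, then $u_i$ changes by at most $C|(Bd)_i|/Y$. Hence $q_i$ changes by at most $C|d_i|+C|(Bd)_i|/\sqrt n$, and the first term of $\tilde r_i$ changes by at most $C|(Bd)_i|/k$. If $\log Y$ and $\log Z$ change by at most $5\varepsilon$, then $q_i$ and that first term change by factors $1+O(\varepsilon)$. For two such parameter pairs, (3) therefore gives

$$\begin{aligned}\|q(x;Y,Z)-q(z;\hat Y,\hat Z)\|&\le C(\|x-z\|+\varepsilon\|x\|),\\ \|\tilde r(x;Y,Z)-\tilde r(z;\hat Y,\hat Z)\|&\le C\lambda(\|x-z\|+\varepsilon\|x\|).\end{aligned}\tag{13}$$

*Paths that omit $S$.* Fix $S$ and $\psi\in\mathcal N$. Put $\Psi_i=\psi_1/k$ for $i\in H$ and $\Psi_i=\sqrt R\,\psi_2/k$ for $i\in P$. Define $z(t)$ by $z_S=0$ and

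$$z_i=\Gamma\Bigl(\Psi_i+\int_0^\cdot\tilde r_i(z;e^{\psi_3},e^{\psi_4})\Bigr),\qquad i\notin S.$$

For every graph the field is Lipschitz in $z$, so Picard iteration with (1) gives a unique solution.

Both $z(t)$ and $q(z(t);e^{\psi_3(t)},e^{\psi_4(t)})$ vanish on $S$ and depend only on entries of $B$ with both indices outside $S$. Let $v$ be either vector at a fixed time. It is independent of the entries of $B$ between $S$ and $V\setminus S$; here we do not condition on (3). Applying Hoeffding's inequality on a $\frac12$-net of the unit sphere of $\mathbb R^S$, of size at most $5^{|S|}$, gives

$$\Pr\bigl(\|(Bv)_S\|>2\zeta\|v\|\bigr)\le5^{|S|}e^{-2\zeta^2}.$$

Take $\zeta^2=2n\,\omega(S)^2+n^{0.41}$. Since $\binom nj\le(en/j)^j$, we have $\sum_S5^{|S|}e^{-4n\omega(S)^2}\le1$. Now take a union bound over all $S$, all $\psi$, both vectors, and all multiples of $n^{-3}$ in $[0,T_0]$. Except with probability $2n^4\exp(-n^{0.41})$, all these vectors satisfy

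$$\|(Bv)_S\|\le C\sqrt n\,\bigl(\omega(S)+n^{-0.295}\bigr)\|v\|.\tag{14}$$

This event does not refer to any ascent path.

*Comparison.* Assume (3) and (14). Given an ascent path, choose $\psi$ by Lemma 4, and let $\Delta=\|x-z\|$. The errors in the first two control coordinates contribute at most $C\varepsilon(\sqrt n+\sqrt{kR})/k\le C\lambda\varepsilon$ in Euclidean norm. Thus (1), (10) and (13) give

$$\Delta\le\|x_S\|+C\lambda\varepsilon\log^2n+C\lambda\int_0^\cdot\Delta.$$

By (11), $\Delta^*\le2\|x_S\|^*+\lambda\delta/2$.

Round $t$ down to a multiple $\hat t$ of $n^{-3}$. Since $\|x'\|\le n$,

$$\|x(t)-z(\hat t)\|\le2\|x_S\|^*(t)+\lambda\delta.$$

Moreover, $\phi(t)$ and $\psi(\hat t)$ differ by at most $5\varepsilon$ in each coordinate. By (13), the corresponding vectors $q$ differ by at most $C(\|x_S\|^*+\lambda\delta)$. Apply (14) to the two auxiliary vectors and (3) to the differences. Using $\xi\le C\lambda t$, we obtain

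$$\|(Bx)_S\|+\|(Bq(x))_S\|\le C\sqrt n\bigl(\lambda\,\omega(S)\,t+\lambda\delta+\|x_S\|^*\bigr).$$

The formula for $\tilde r$ and the inequality $n^{-2}\le\lambda^2\delta$ now give (12). □

## 7. Recovery of the Planted Set

From now on we assume (3) and (12). We first show that the mass outside $P$ stays spread over many vertices.

**LEMMA 6.** *On $[0,T]$ we have*

$$\rho\le C\lambda U,\qquad m\ge c\sqrt R\min\{t,1\},\tag{15}$$

$$\|x_H\|^2\le n^{0.01}\lambda^2Y/R,\qquad x_i^*\le\lambda n^{-0.28}\quad(i\in H).\tag{16}$$

*Proof.* For $S\subseteq H$, we have $\|x_S\|'\le\sqrt{|S|}\,\theta_++\|r_S\|+n^{-2}$. Lemma 3(e) and (12) give

$$\|x_S\|\le C\lambda t(1+t)(\omega(S)+\delta)+C\lambda\int_0^t\|x_S\|^*.$$

By (11),

$$\|x_S\|^*\le K(\omega(S)+\delta),\qquad K=C\lambda te^{2at}.\tag{17}$$

For a singleton this gives the second part of (16).

Let $t>0$, and let $S$ index the $j$ largest coordinates in $H$ at time $t$, where $n\delta^2\le j\le|H|$. Then $\omega(S)\ge\delta$, and every other coordinate in $H$ is at most $\|x_S\|/\sqrt j$. Therefore

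$$\|x_H\|^2\le4K^2\,\frac jn\log\frac{en}j+\frac{2Kh}{\sqrt n}\sqrt{\log\frac{en}j}.\tag{18}$$

Taking $j=\lceil n\delta^2\rceil$ proves the first part of (16), because $\delta^2\le1/R$ and $h\le Y/p$.

By Lemma 3(d), $K\le Ce^{3at}\xi$. Now take $j=\lfloor ce^{-12at}n\rfloor$ with $c$ small. This choice is admissible, since $e^{12at}\le n^{0.012}$. As $y\log(e/y)\le2\sqrt y$ on $(0,1]$, the first term in (18) is at most $\xi^2/2$. Hence

$$\xi^2/2\le\|x_P\|^2+C\lambda te^{3at}h/\sqrt n.$$

Multiplying by $2\sqrt n/m$ and using Lemma 3(a) gives $\rho\le9\lambda U+C\lambda te^{3at}$. Since

$$U\ge e^{c_1t}-1\ge c_1te^{c_1t/2},$$

we obtain $\rho\le C\lambda U$. Finally $U\le2m$, so $m^2\ge ck\xi^2$. Lemma 3(d) completes (15). □

**LEMMA 7.** *At time $T$ we have $J\le C\lambda U$ and $s=Qh$.*

*Proof.* We show that every inequality in (i)–(iv), except possibly $s\le Qh$, is strict at $T$. Continuity and the definition of $T$ then force $s=Qh$.

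*Condition (ii).* This is strict by (15), because $U\le2s$ and $\lambda$ is small.

*Condition (iii).* Apply (12) to $P$. Since $\sqrt k\,\|x_P\|^*\le3U/2$ and $\sqrt R\,\delta\le1$,

$$J'\le C\lambda\bigl(t+\sqrt R\,\delta+U\bigr)\le C\lambda U'.$$

Thus $J\le C\lambda U<U/2$.

*The first two inequalities of (5).* For $v\in P$, let $d_v=|x_v-U/k|$. By (1), (10) and (12),

$$d_v\le C\lambda\int_0^t\bigl(\lambda\delta+U/k+d_v^*\bigr).$$

So (11) gives $d_v^*\le\lambda n^{-0.28}+C\lambda U/k$. Together with (16), this shows that

$$x_i^*\le2U/k+\lambda n^{-0.28}\qquad(i\in V).$$

Since $U\le C\sqrt R\log n$, we have $\|x\|_\infty=o(1)$. Applying (12) to singletons also gives

$$\|b\|_\infty+\sqrt n\,\|x\|_\infty\le C\bigl(\lambda U+Rn^{-0.28}\bigr).$$

If $t\ge1/\log n$, then (15) and $R\le\sqrt n$ show that the right side is at most $(C\lambda+o(1))m$. This is less than $Z/2$.

If $0<t\le1/\log n$, compare every coordinate with $y=\Gamma(\int_0^\cdot\theta)$. Lemma 3(e) gives $y\le Ct/k$. By (1) and (6),

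$$\|x-y\mathbf 1\|\le2\int_0^t\bigl(\sqrt k\,\gamma+\|r\|+n^{-2}\bigr)\le C\lambda t^2+2n^{-2}t=o(\lambda t).$$

Now (3) gives $\|b\|_\infty+\sqrt n\,\|x\|_\infty=o(Rt)$. By Lemma 3(d), this is again less than $Z/2$.

*Condition (iv).* By Lemma 3(d), the times $t\le M$ contribute at most $C\log(1+RM)$ to the integral.

Suppose $M\le t\le T$ and $\|x_H\|^2\le\xi^2/2$. Then $s^2\ge k\|x_P\|^2/9\ge k\xi^2/18$. Also $h/k\le\lambda\xi\le4\xi^2/M$. By (6) and (7),

$$\tfrac12\bigl(\|x_H\|^2\bigr)'=\theta h+x_H^T(r+\bar e)\le\frac{Ch}k-\frac{cs^2}k+C\lambda\xi^2\le\Bigl(\frac CM+C\lambda-c\Bigr)\xi^2.$$

Since $\xi\ge\lambda M/4$, we can fix $M$, depending only on $p$, so that this gives $(\|x_H\|^2)'\le-\lambda^2$ for all small $\lambda$. Because $\xi$ is nondecreasing, the inequality $\|x_H\|^2\le\xi^2/2$ then persists until $T$. It follows that $\|x_H(t)\|^2\ge\lambda^2(T-t)$.

In the other case, $\|x_H\|^2>\xi^2/2\ge\lambda^2$. So in both cases (16) gives

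$$\frac RY\le\frac{n^{0.01}}{\min\{1,T-t\}}\qquad(M\le t<T).$$

Using $R/Y\le n$ on the last interval of length $1/n$, we conclude that

$$\int_0^TR/Y\le Cn^{0.01}\log n<n^{0.05}.\qquad\square$$

*Proof of Theorem 1.* At time $T$ we have $s=Qh\ge m/2$. If $T\le1$, Lemma 3 would give $s\le CT$ and $m\ge RT/4$, which is impossible for large $R$. Thus $T>1$, and (15) gives $s\ge c\sqrt R$.

Put $\mu=ps/4$. For large $R$ we have $\mu\ge4$. Since $h=\mu/4$, it follows that $1+h\le\mu/2$. For $i\in H$, (3), Lemma 3(a) and Lemma 7 give

$$\sum_{v\in N(i)\cap P}x_v\ge\frac{pU}2-J\ge\frac{3pU}8\ge\mu.$$

Lemma 1 therefore applies. The original time elapsed up to $T$ is

$$\int_0^T\frac{Y^2}{k}\le C\frac{R^2}{k}\log^3n\le C\lambda^2\sqrt n\log^3n.$$

The remaining time is at most $\mu\le\sqrt k\,\xi\le Cn^{1/4}\log n$. The sum is less than $\sqrt n\log^3n$. □

**REMARK.** With high probability $P$ is the unique maximum independent set, so the path ends at a global maximum of (2). Indeed, by (3), an independent set meeting $H$ has at most $(1-p/2)k+\alpha(G_0)$ vertices, and $\alpha(G_0)=O(\log n)$ with high probability.

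## 8. Local Search in the Binary Neighborhood

A *binary ascent* starts at the origin and repeatedly flips one coordinate so that $f$ strictly increases, stopping when no such flip exists. Its choices may depend on vertex labels, independent random bits, and the values of $f$ at the visited points and their binary neighbors. This includes the first improvement, steepest ascent and random improvement rules. The next result follows from the usual argument for the greedy algorithm.

**THEOREM 2.** *Let $p\in(0,1)$ be fixed and $k=o(n/\log n)$. For any fixed choice rule, binary ascent on the planted graph stops, with high probability, at a maximal independent set of size $O(\log n)$ that is disjoint from $P$.*

*Proof.* At an independent set $I$, deleting a vertex decreases $f$ by 1. Adding a vertex with $j$ neighbors in $I$ changes $f$ by $1/(j+1)-j/2$, as computed by Balasundaram and Butenko (2006). This is positive only for $j=0$. Hence the search visits an increasing sequence of independent sets and stops at a maximal one. Everything it observes depends only on edges meeting its current set.

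Run the search on $G_0$ with the same random bits, and call the result $I_0$. The two runs agree until a vertex of $P$ is selected. Since $I_0$ is independent of $P$,

$$\Pr(I_0\cap P\ne\emptyset)\le\frac kn\,\mathbb E\,\alpha(G_0).$$

The bound $\Pr(\alpha(G_0)\ge j)\le n^j(1-p)^{j(j-1)/2}$ shows that $\alpha(G_0)=O(\log n)$, both in expectation and with high probability. The claim follows. □

## 9. Conclusion

For fixed edge density, gradient ascent on formulation (2) from the origin recovers a planted independent set when $C_0\sqrt n\le k\le n/C_0$. The lower end of this range has the same order as the best known polynomial time guarantees. For $C_0\sqrt n\le k=o(n/\log n)$, Theorems 1 and 2 separate continuous ascent from strictly improving binary ascent with the same objective and starting point.

We have not optimized $C_0$ or the step size. The proof does not cover sparse graphs or starting points drawn uniformly from the cube, and the sharp constant for recovery remains open.
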